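# A short proof of the cone programming characterization of the bilinear matrix inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mesbahi and Papavassilopoulos showed that a Bilinear Matrix Inequality (BMI), after a normalization of its dimensions, is feasible exactly when an associated linear complementarity problem over the positive semi-definite cone (Cone-LCP) has a rank one solution for some constant term in a prescribed open cone. We give a short, self-contained proof of this theorem. In one direction the constant term is chosen so that the slack matrix vanishes. In the other, a solution of the BMI is read off from the minimizer of a quadratic function. The same argument gives their extreme form and cone linear programming (Cone-LP) characterizations, in which one of the two vector variables is normalized to be nonnegative.

*Keywords:* Bilinear matrix inequalities; Semi-definite complementarity; Copositive matrices; Theorems of the alternative

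## 1. Introduction

The Bilinear Matrix Inequality (BMI) with real symmetric $p\times p$ data $H_{ij}$ asks for $x\in\mathbb R^n$ and $y\in\mathbb R^m$ such that

$$\sum_{i=1}^n\sum_{j=1}^m x_iy_jH_{ij}\succ0. \tag{1}$$

Many synthesis problems of robust control take this form [9], and deciding feasibility is NP-hard [10].

Mesbahi and Papavassilopoulos [6] related (1) to three problems over matrix cones: an Extreme Form Problem (EFP), a linear program (Cone-LP), and a linear complementarity problem (Cone-LCP). Their work culminates in the Cone-LCP characterization [6, Theorem 18], which is Theorem 4 below. Its proof in [6] draws on the following:

1. Gordan's theorem of the alternative for the semi-definite cone, quoted from Berman [1] (Proposition 2 of [6]).
2. The structure of an auxiliary cone $\mathcal{PSD}_0$, and a passage between its extreme forms and those of the semi-definite cone (Propositions 6 and 16).
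3. The closedness and mutual duality of generalized completely positive and copositive cones (Lemma 8).
4. A variant of the EFP characterization (Proposition 11 and Remark 12).
5. A complementary matrix of rank $p(p+1)/2-1$ (Lemma 17), followed by a perturbation estimate.

We show that items 2–5 are unnecessary, and we prove the required form of item 1 in a few lines. Two observations account for the saving. First, the slack matrix of the Cone-LCP can be taken to be zero, which makes complementarity automatic. Second, the linear map of the problem depends only on the diagonal of the matrix from which a rank one point is formed. All rank one points can therefore be treated at once, without symmetrizing or diagonalizing that matrix.

The statements, the linear map, and the sum of squares identity (7) are from [6]. Proving a theorem of the alternative by minimizing a quadratic function is a classical device; see Dax [3,4] and Contesse, Hiriart-Urruty and Penot [2]. Our contribution is only the shorter route. The cone approach is also presented in [7,8], whose texts were not available to us. Our comparison is with [6], which contains the simplest earlier proof that we know.

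Section 2 defines the cones and the problems. Section 3 proves one lemma and derives the three characterizations from it; the main theorem needs only Sections 3.1, 3.2 and 3.4. Section 4 contains closing comments.

## 2. Preliminaries

### 2.1. Notation

A prime denotes transposition, and $\mathbb{SR}^{p\times p}$ is the space of real symmetric $p\times p$ matrices. We write $A\bullet B=\operatorname{tr}AB'$, and $\|\cdot\|$ denotes the Frobenius norm of a matrix or the Euclidean norm of a vector. The relations $\succeq$ and $\succ$ are the semi-definite and definite orders on symmetric matrices, while $y\ge0$ is meant entrywise. The vector $\operatorname{vec}Z$ lists the columns of $Z$ in order.

For $Z\in\mathbb R^{p\times p}$ and $G\in\mathbb{SR}^{p^2\times p^2}$, put

$$X_Z=(\operatorname{vec}Z)(\operatorname{vec}Z)',\qquad G[Z]=(\operatorname{vec}Z)'G(\operatorname{vec}Z)=G\bullet X_Z .$$

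Thus $I[Z]=\|Z\|^2$ and $|G[Z]|\le\|G\|\,\|Z\|^2$. We use three immediate consequences of the spectral theorem:

- If $Z\succeq0$, then $\|Z\|\le\operatorname{tr}Z$.
- If $A\succeq0$ and $Z\succeq0$, then $A\bullet Z\ge0$.
- The positive semi-definite $p^2\times p^2$ matrices of rank one are the $X_Y$ with $0\ne Y\in\mathbb R^{p\times p}$.

### 2.2. The cones and the cone problems

Interiors and duals are taken in $\mathbb{SR}^{p^2\times p^2}$. Let $\mathcal{PSD}$ be the cone of positive semi-definite matrices in this space. Following [6], define

$$
\begin{aligned}
\mathcal B&=\{X_{Z_1}+\dots+X_{Z_t}\mid t\ge1,\ Z_1,\dots,Z_t\succeq0\},\\
\mathcal C&=\{G\mid G[Z]\ge0\text{ for all }Z\succeq0\},\\
\mathcal C_1&=\{G\in\operatorname{int}\mathcal C\mid G\operatorname{vec}W=0\text{ for all skew-symmetric }W\}.
\end{aligned}
$$

Directly from the definitions, $\mathcal C$ is a convex cone, it contains $\mathcal{PSD}$, and it equals the dual cone $\mathcal B^*=\{G\mid G\bullet X\ge0\text{ for all }X\in\mathcal B\}$. A nonzero $X\in\mathcal B$ is an *extreme form* of $\mathcal B$ if $X=U+V$ with $U,V\in\mathcal B$ forces $U$ and $V$ to be nonnegative multiples of $X$.

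Let $M$ be a linear map of $\mathbb{SR}^{p^2\times p^2}$ into itself, and let $Q$ be an element of that space. The problem $\mathrm{EFP}_{\mathcal B}(M)$ asks for an extreme form $X$ of $\mathcal B$ with $M(X)\in\operatorname{int}\mathcal C$. The Cone-LP of [6] has the feasible set

$$S(\alpha)=\{X\in\mathcal B\mid M(X)-\alpha I\in\mathcal C\},\qquad\alpha>0. \tag{2}$$

The problem $\text{Cone-LCP}_{\mathcal{PSD}}(Q,M)$ asks for $X$ with

$$X\in\mathcal{PSD},\qquad Q+M(X)\in\mathcal{PSD},\qquad X\bullet(Q+M(X))=0. \tag{3}$$

We call $Q+M(X)$ the *slack matrix*.

## 3. The cone formulations of the BMI

### 3.1. Initial steps

The formulations in [6] are stated for $m=p$. The EFP and Cone-LP formulations also take $y\ge0$. Neither convention loses generality. Given arbitrary data, choose an integer $k$ with $kp\ge2m$, and define the $kp\times kp$ matrices

$$\tilde H_{ij}=I_k\otimes H_{ij},\quad \tilde H_{i,m+j}=-I_k\otimes H_{ij}\quad(1\le j\le m),\qquad \tilde H_{ij}=0\quad(2m<j\le kp).$$

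Then

$$\sum_{i=1}^n\sum_{j=1}^{kp}x_i\tilde y_j\tilde H_{ij}=I_k\otimes\sum_{i=1}^n\sum_{j=1}^m x_i(\tilde y_j-\tilde y_{m+j})H_{ij}.$$

So the new BMI is feasible if and only if the old one is, and in that case it has a solution with $\tilde y\ge0$. From now on, $m=p$.

Let $H_i$ be the $p^2\times p^2$ matrix whose column $(j-1)p+j$ is $\operatorname{vec}H_{ij}$ for $1\le j\le p$, and whose other columns are zero. The linear map of [6] is

$$M(X)=\sum_{i=1}^nH_iXH_i'. \tag{4}$$

For any $Y\in\mathbb R^{p\times p}$, symmetric or not, put

$$y_j=Y_{jj},\qquad A_i=\sum_{j=1}^p y_jH_{ij}\in\mathbb{SR}^{p\times p}. \tag{5}$$

Then $H_i\operatorname{vec}Y=\operatorname{vec}A_i$, so that

$$M(X_Y)=\sum_i(\operatorname{vec}A_i)(\operatorname{vec}A_i)', \tag{6}$$

$$M(X_Y)[Z]=\sum_i(A_i\bullet Z)^2. \tag{7}$$

### 3.2. Rank one matrices and the cone $\mathcal C$

The following lemma is the semi-definite version of Gordan's theorem, expressed through (7).

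**Lemma 1.** *Let $Y\in\mathbb R^{p\times p}$ have diagonal $y$. The following are equivalent:*

*(a) There is an $x$ such that $(x,y)$ solves the BMI (1).*

*(b) $M(X_Y)\in\operatorname{int}\mathcal C$.*

*(c) $M(X_Y)-\alpha I\in\mathcal C$ for some $\alpha>0$.*

**Proof.** (a)⇒(b). Scale $x$ so that $\sum_ix_iA_i\succeq I$. For $Z\succeq0$, the Cauchy–Schwarz inequality and (7) give

$$\|Z\|^2\le(\operatorname{tr}Z)^2\le\Big(\sum_ix_i\,A_i\bullet Z\Big)^2\le\|x\|^2\,M(X_Y)[Z].$$

Hence $M(X_Y)+E\in\mathcal C$ for every symmetric $E$ with $\|E\|\le\|x\|^{-2}$.

(b)⇒(c). This holds by the definition of an interior point.

(c)⇒(a). By (c) and (7), on the closed set $\{Z\succeq0\}$ we have

$$f(Z):=\sum_i(A_i\bullet Z)^2-2\operatorname{tr}Z\ \ge\ \alpha\|Z\|^2-2\operatorname{tr}Z .$$

The right side tends to infinity with $\|Z\|$, so $f$ attains its minimum over this set at some $Z_0$. Put $x_i=A_i\bullet Z_0$. For $u\in\mathbb R^p$ and $t\ge0$ we have $Z_0+tuu'\succeq0$, and therefore

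$$0\le\frac12\,\frac{d}{dt}f(Z_0+tuu')\Big|_{t=0}=u'\Big(\sum_ix_iA_i\Big)u-u'u .$$

Thus $\sum_{i,j}x_iy_jH_{ij}=\sum_ix_iA_i\succeq I$. □

### 3.3. The EFP and the Cone-LP formulations

The next statement combines Proposition 11, Theorem 14 and Corollary 15 of [6].

**Theorem 2.** *Let $m=p$, let $M$ be given by (4), and fix any $\alpha>0$. The following are equivalent:*

*(i) The BMI (1) has a solution with $y\ge0$.*

*(ii) $\mathrm{EFP}_{\mathcal B}(M)$ has a solution.*

*(iii) $S(\alpha)$ contains an extreme form of $\mathcal B$.*

**Proof.** We first check, by the usual argument (cf. [5] and [6, Lemma 9]), that the extreme forms of $\mathcal B$ are the $X_Y$ with $0\ne Y\succeq0$. An extreme form $\sum_kX_{Z_k}$ is a positive multiple of any of its nonzero summands, so it has this shape. Conversely, suppose $X_Y=\sum_kX_{Z_k}$ with $Y\neq 0$. Then $\sum_k(Z_k\bullet W)^2=0$ whenever $Y\bullet W=0$. Every $Z_k$ is therefore a multiple of $Y$, and every $X_{Z_k}$ is a nonnegative multiple of $X_Y$.

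The diagonals of the matrices $0\ne Y\succeq0$ are exactly the nonzero vectors $y\ge0$, and any solution of (1) has $y\ne0$. By Lemma 1, (i) and (ii) are thus both equivalent to the existence of an extreme form $X\in S(\beta)$ for some $\beta>0$. For such an $X$, the extreme form $(\alpha/\beta)X$ lies in $S(\alpha)$. □

**Remark 3.** The vector $y$ is recovered from the *diagonal entries* of $Y$. The proof of [6, Proposition 11] uses the eigenvalues instead, and that step can fail. Take $n=1$, $p=2$, $H_{11}=\operatorname{diag}(1,0)$ and $H_{12}=\operatorname{diag}(0,1)$, and let $Y$ be the all-ones matrix. Then $A_1=I$, so $X_Y$ solves the EFP. However, neither $y=(2,0)$ nor $y=(0,2)$ extends to a solution of (1). By Theorem 2, the proposition itself is correct.

### 3.4. The Cone-LCP formulation

We now prove the main theorem. No sign condition is placed on $y$.

**Theorem 4** (Mesbahi and Papavassilopoulos [6, Theorem 18]). *Let $m=p$ and let $M$ be given by (4). The following are equivalent:*

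*(i) The BMI (1) has a solution.*

*(ii) For some $Q\in-\mathcal C_1$, $\text{Cone-LCP}_{\mathcal{PSD}}(Q,M)$ has a rank one solution.*

*(iii) For some $Q\in\operatorname{int}(-\mathcal C)$, $\text{Cone-LCP}_{\mathcal{PSD}}(Q,M)$ has a rank one solution.*

**Proof.** (i)⇒(ii). Let $(x,y)$ solve (1), and put

$$Y=\operatorname{diag}(y),\qquad Q=-M(X_Y).$$

Since $y\ne0$, the matrix $X_Y\in\mathcal{PSD}$ has rank one. It solves (3) because its slack matrix is zero. By Lemma 1, $-Q\in\operatorname{int}\mathcal C$. If $W$ is skew-symmetric, then $A_i\bullet W=0$ for every $i$, so $Q\operatorname{vec}W=0$ by (6). Hence $Q\in-\mathcal C_1$.

(ii)⇒(iii). This holds because $\mathcal C_1\subseteq\operatorname{int}\mathcal C$.

(iii)⇒(i). Write the rank one solution as $X_Y$ with $Y\in\mathbb R^{p\times p}$. Choose $\alpha>0$ such that $-Q-\alpha I\in\mathcal C$. Then

$$M(X_Y)-\alpha I=(-Q-\alpha I)+\big(Q+M(X_Y)\big)\in\mathcal C+\mathcal{PSD}\subseteq\mathcal C .$$

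By Lemma 1, the BMI has a solution, with $y$ the diagonal of $Y$. □

**Remark 5.** The construction in [6] produces a slack matrix of rank $p(p+1)/2-1$, although the theorem does not assert this. That extra property is easily recovered. With $Y=\operatorname{diag}(y)$ as in (i)⇒(ii), let $\Pi$ be the orthogonal projector of $\mathbb R^{p^2}$ onto

$$\{\operatorname{vec}Z\mid Z\in\mathbb{SR}^{p\times p},\ Z\bullet Y=0\}.$$

This projector has the stated rank. It annihilates $\operatorname{vec}Y$, and also $\operatorname{vec}W$ for every skew-symmetric $W$. For small $t>0$, the matrix $Q=t\Pi-M(X_Y)$ therefore lies in $-\mathcal C_1$, and $X_Y$ solves (3) with slack matrix $t\Pi$.

## 4. Concluding remarks

All three cone characterizations of the BMI follow from the identity (7) and Lemma 1. Beyond elementary linear algebra, the only tool is that a polynomial which tends to infinity on a closed set attains its minimum there.

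The proof also clarifies the role of complementarity. As in [6], the equation $X\bullet(Q+M(X))=0$ is not used in passing from the Cone-LCP to the BMI. In the opposite direction it holds because the slack matrix vanishes. Theorem 4 therefore remains true if this equation is deleted from (3), and also if it is strengthened to $Q+M(X)=0$.

Here, as in [6], the matrix $Q$ is built from a solution of the BMI. The shorter proof does not reduce the computational difficulty of finding $Q$ and a rank one solution.
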